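\documentclass{article}
\usepackage[text={39pc,52pc},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{maintheorem}{Main Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\LD}{\lambda\delta}
\newcommand{\sort}[1]{{\star}#1}
\newcommand{\cast}[2]{\mbox{\copyright}#1.#2}
\newcommand{\reds}{\twoheadrightarrow}
\newcommand{\ok}{\ \mathsf{ok}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\El}{\operatorname{El}}
\newcommand{\Ne}{\mathcal N}
\newcommand{\sem}[1]{[\![#1]\!]}

\title{Extending the Big Tree Theorem\\ to the Formal System $\LD$ with Universes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guidi's ``very big tree'' theorem says that the valid terms of the formal system $\LD$ are strongly normalizing for a relation that mixes reduction steps, type steps and subterm steps. Its proof depends on the fact that these terms have simple types.

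We add universes to $\LD$ by type inclusion. For each $k$ in a chosen set $I$ of sorts, and with no size restriction on $W$, a term of type $\lambda x{:}W.\sort k$ also receives the type $\sort k$. The empty set gives back $\LD$, and every nonempty $I$ gives a system that contains the Calculus of Constructions. We prove that the very big tree theorem holds for the valid terms of this system if and only if no sort in $I$ is an iterated type of another sort in $I$. We also prove, for every $I$ and without using normalization, that reduction preserves validity.
\end{abstract}

\section{Introduction}

The system $\LD$ of \cite{Gui14} descends from the Automath language $\Lambda_\infty$. One binder forms both functions and function spaces, and any valid term can serve as a type. A term can be applied as soon as one of its iterated types converts to an abstraction. The central result of \cite{Gui14} is the \emph{very big tree theorem}, which extends a theorem of de Vrijer \cite{dV75}. It concerns \emph{$qrst$-reduction}, which may reduce a term or its environment, replace any occurrence of a variable by its type, or move to a subterm. The theorem states that this relation is strongly normalizing on the terms having an \emph{atomic arity}, that is, a simple type. Every valid term has one. Preservation of validity is then obtained by induction on the very big tree.

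The same arities limit the strength of $\LD$. The remedy used in Automath is \emph{type inclusion}, which lets a term of type $\lambda x{:}W.\sort k$ have type $\sort k$ as well. We then call $\sort k$ a \emph{universe}. Adding universes while keeping the properties of the system is posed as a challenge in the conclusion of \cite{Gui14}. Atomic arities do not survive this addition. If $\sort k$ is a universe and
\begin{equation}\label{eq:self}
B=\lambda a{:}\sort k.\lambda x{:}a.a ,
\end{equation}
then $\lambda f{:}B.\,f\,B\,f$ is valid. It has no atomic arity, because $f$ would have the same arity as its argument $B$.

In this article we determine exactly which sets of universes are compatible with the very big tree theorem. Terms and $qrst$-reduction stay as they are in \cite{Gui14}, and only validity is enlarged. As in that article, $\sort k$ has type $\sort{h(k)}$ for a function $h$ with $k<h(k)$. We call a set $I$ of sort indices \emph{independent} if $h^n(k)\notin I$ whenever $k\in I$ and $n\ge1$. Validity with type inclusion at the sorts of $I$, for arbitrary domains $W$, is called \emph{$I$-validity} (Definition~\ref{def:valid}).

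\begin{maintheorem}
Let $h$ satisfy $k<h(k)$ for all $k$, and let $I\subseteq\mathbb N$. All $I$-valid closures are strongly $qrst$-normalizing if and only if $I$ is independent. For every $I$, ordinary reduction preserves $I$-validity.
\end{maintheorem}

The two assertions are Theorem~\ref{th:main} and Theorem~\ref{th:valid}(4). The case $I=\emptyset$ is the validity of \cite{Gui14}. Every singleton is independent, and so is a pair of sorts with a common type, such as one for sets and one for propositions. A single universe already yields the Calculus of Constructions (Theorem~\ref{th:power}). So the very big tree theorem passes from a calculus of simply typed strength to an impredicative higher-order one. Confluence is unaffected, since reduction does not change. Uniqueness of types is lost in a controlled way: the static type of a term is included in all its types (Theorem~\ref{th:sr}).

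The strongest earlier version of the theorem that we know is in Guidi's later article \cite{Gui22}. It has a parametric applicability condition and an arbitrary function $h$, but still has the expressive power of $\lambda{\to}$. A version of $\LD$ accepting the Calculus of Constructions is proposed in \cite{Gui15} and is described in \cite{Gui22} as a conjectured framework. Higher-order calculi with a single binder are studied for ordinary reduction in \cite{Coq85,Kam05}. Weber \cite{Web18} remarks that a product rule would bring the known paradoxes into his $\lambda$-typed calculus with a reflexive sort. Dowek, Huet and Werner \cite{DHW93} prove that ``subterm or normal type'' is a well-founded relation on the normal terms of the $\lambda$-cube. Their steps keep terms well typed. Here a type step may occur at any position, its result may be invalid, and a function space may end up applied to arguments.

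Our proof turns each type step into a nondeterministic choice between a variable and its type. This works because \emph{a type, read as a term, realizes every one of its own elements} (Theorem~\ref{th:arity}(2)). The remaining work is to assign arities when one abstraction can be both a function and a member of a universe, and when proofs can be used as types.

Several tools are borrowed. Storing types inside terms goes back to \cite{dV75}, the memory construct to \cite{Klo80}, and induction on degrees to the Automath literature \cite{vD80}. Reducibility candidates are due to Tait and Girard \cite{Tai75,GLT89}, and our function spaces over them resemble those of \cite{Geu95}. One induction follows hereditary substitution \cite{WCPW02}. Equipping each type with a default element recalls \cite{PT18}. The negative half of the Main Theorem rests on the paradox of \cite{Hur95}.

Section~\ref{sec:def} contains the definitions, Section~\ref{sec:prop} the results, and Section~\ref{sec:concl} our conclusions.

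\section{Definition of $\LD$ with Universes}\label{sec:def}

We first recall from \cite{Gui14}, using named variables, the language (Section~\ref{sub:lang}), reduction (Section~\ref{sub:red}) and very big trees (Section~\ref{sub:tree}). Then we introduce type inclusion (Section~\ref{sub:incl}) and validity (Section~\ref{sub:valid}). Candidates (Section~\ref{sub:cand}) and arities (Section~\ref{sub:arity}) serve the normalization proof.

We fix $h:\mathbb N\to\mathbb N$ with $k<h(k)$, a set $I\subseteq\mathbb N$, and a \emph{sort degree parameter}, that is, a function $g:\mathbb N\to\mathbb N$ with $g(h(k))=\max(g(k)-1,0)$.

\subsection{Language}\label{sub:lang}

\begin{definition}[terms and environments]
\[
\begin{array}{rcl}
T,U,V,W&::=&\sort k\mid x\mid \lambda x{:}W.T\mid T\,V\mid \delta x{=}V.T\mid \cast UT\\
K,L&::=&\emptyset\mid L,x{:}W\mid L,x{=}V
\end{array}
\]
The last two term forms are the local definition and the annotation of $T$ with the type $U$. A \emph{closure} is a pair $\langle L,T\rangle$. A term is \emph{pure} if it contains no local definition and no annotation. A \emph{context} $\Gamma,\Delta$ is a list of declarations $x{:}W$ with $W$ pure, and $\lambda\Delta.T$ is the iterated abstraction over $\Delta$. A pure term is \emph{neutral} if it has the form $x\,V_1\cdots V_n$ with $n\ge0$. \qed
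\end{definition}

Terms are taken up to renaming of bound variables. The variable of an entry is fresh for the term of that entry and for all earlier entries. On pure terms, $\to$ is the usual $\beta$-step with substitution, $\reds$ is its reflexive and transitive closure, and $\simeq$ is conversion. We use two standard facts \cite{Tak95}. The relation $\reds$ is confluent, and a term convertible to a sort or to an abstraction reaches one by weak head reduction.

\subsection{Reduction}\label{sub:red}

\begin{definition}[ordinary and extended parallel reduction]
The relation $L\vdash T\Rightarrow T'$ is generated by the rules below. The environment is $L$ where it is omitted.
\begin{center}
\begin{tabular}{lll}
(atom)&$\sort k\Rightarrow\sort k$, \ $x\Rightarrow x$\\
(flat)&$T\,V\Rightarrow T'\,V'$, \ $\cast VT\Rightarrow\cast{V'}{T'}$&if $T\Rightarrow T'$, $V\Rightarrow V'$\\
(bind)&$\lambda x{:}W.T\Rightarrow\lambda x{:}W'.T'$&if $W\Rightarrow W'$, \ $L,x{:}W\vdash T\Rightarrow T'$\\
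&$\delta x{=}W.T\Rightarrow\delta x{=}W'.T'$&if $W\Rightarrow W'$, \ $L,x{=}W\vdash T\Rightarrow T'$\\
($\beta$)&$(\lambda x{:}W.T)\,V\Rightarrow\delta x{=}(\cast{W'}{V'}).T'$&if $V\Rightarrow V'$, $W\Rightarrow W'$, \ $L,x{:}W\vdash T\Rightarrow T'$\\
($\theta$)&$(\delta x{=}W.T)\,V\Rightarrow\delta x{=}W'.(T'\,V')$&if $V\Rightarrow V'$, $W\Rightarrow W'$, \ $L,x{=}W\vdash T\Rightarrow T'$\\
($\delta$)&$x\Rightarrow V'$&if $L=K,x{=}V,K'$ and $K\vdash V\Rightarrow V'$\\
($\zeta$)&$\delta x{=}V.T\Rightarrow T'$&if $L,x{=}V\vdash T\Rightarrow T'$, $x$ not free in $T'$\\
($\epsilon$)&$\cast UT\Rightarrow T'$&if $T\Rightarrow T'$
\end{tabular}
\end{center}
\emph{Extended reduction} $\Rightarrow_g$ has the same rules and three more.
\begin{center}
\begin{tabular}{lll}
($s$)&$\sort k\Rightarrow_g\sort{h(k)}$&if $g(k)>0$\\
($l$)&$x\Rightarrow_g W'$&if $L=K,x{:}W,K'$ and $K\vdash W\Rightarrow_g W'$\\
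($e$)&$\cast UT\Rightarrow_g U'$&if $U\Rightarrow_g U'$
\end{tabular}
\end{center}
We write $L\Rightarrow L'$, or $L\Rightarrow_g L'$, when the term of each entry makes one such step in the part of $L$ that precedes it. \qed
\end{definition}

\subsection{Very Big Trees}\label{sub:tree}

An entry of $L$ is \emph{hereditarily referred} by $T$ if its variable is free in $T$ or in a hereditarily referred entry.

\begin{definition}[$qrst$-reduction]
A $qrst$-step from $\langle L,T\rangle$ is one of the following.
\begin{enumerate}
\item A step to $\langle L,T'\rangle$ with $L\vdash T\Rightarrow_g T'$. It is \emph{proper} if $T\ne T'$.
\item A step to $\langle L',T\rangle$ with $L\Rightarrow_g L'$. It is proper if it changes a hereditarily referred entry.
\item A step to a direct subclosure, which is always proper. It passes to an immediate subterm, moving a crossed binder into $L$; or it drops some final entries whose variables are not free in $T$; or it passes to $\langle K,W\rangle$ when $T=x$ and $L$ is $K,x{:}W$ or $K,x{=}W$.
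\item A change in the entries that are not hereditarily referred, which is never proper.
\end{enumerate}
The closure is \emph{strongly $qrst$-normalizing} if no sequence of steps from it contains infinitely many proper steps. \qed
\end{definition}

We use the following result of \cite[Section 3.7]{Gui14}, which has no typing hypothesis.
\begin{itemize}
\item[(G)] If there is no infinite sequence of proper steps of the first form from $\langle L,T\rangle$, then $\langle L,T\rangle$ is strongly $qrst$-normalizing.
\end{itemize}

\subsection{Type Inclusion}\label{sub:incl}

\begin{definition}[inclusion]
For pure terms, $U\preceq U'$ holds if $U\simeq U'$, or if $U\reds\lambda\Delta.\lambda\Delta'.\sort k$ and $U'\reds\lambda\Delta.\sort k$ for some $\Delta,\Delta'$ and some $k\in I$. \qed
\end{definition}

\begin{definition}[type assignment]
The judgment $\Gamma\vdash T:U$ on pure terms has the rules below. Here $\Gamma\vdash T\ok$ means that $T$ is \emph{typable}: $\Gamma\vdash T:U$ for some $U$.
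\[
\frac{}{\Gamma\vdash\sort k:\sort{h(k)}}\,(\mathrm{sort})\qquad
\frac{\Gamma\vdash W\ok}{\Gamma,x{:}W,\Delta\vdash x:W}\,(\mathrm{var})\qquad
\frac{\Gamma\vdash W\ok\quad\Gamma,x{:}W\vdash T:U}{\Gamma\vdash\lambda x{:}W.T:\lambda x{:}W.U}\,(\mathrm{abs})
\]
\[
\frac{\Gamma\vdash T:U_1\quad\Gamma\vdash U_i:U_{i+1}\ \ (1\le i<n)\quad U_n=\lambda x{:}W.U\quad\Gamma\vdash V:W}{\Gamma\vdash T\,V:U_1\,V}\,(\mathrm{app})
\]
\[
\frac{\Gamma\vdash T:U\quad\Gamma\vdash U'\ok\quad U\preceq U'}{\Gamma\vdash T:U'}\,(\mathrm{incl})
\]
In (app) we have $n\ge1$, and we call $U_1,\dots,U_n$ the \emph{chain}. The \emph{static type} is given by $\st(\sort k)=\sort{h(k)}$, by $\st(x)=W$ when $x$ is declared or bound with type $W$, by $\st(\lambda x{:}W.T)=\lambda x{:}W.\st(T)$, and by $\st(T\,V)=\st(T)\,V$. \qed
\end{definition}

The chain expresses the extended applicability condition. As in \cite{Gui14}, nothing is required of the entries that are not used.

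\subsection{Validity}\label{sub:valid}

\begin{definition}[unfolding]
The pure term $|T|_L$ is defined as follows. We set $|x|_L=|V|_K$ if $L=K,x{=}V,K'$. Other variables and sorts are unchanged. Moreover
\[
|T\,V|_L=|T|_L\,|V|_L,\qquad|\cast UT|_L=|T|_L,
\]
\[
|\lambda x{:}W.T|_L=\lambda x{:}|W|_L.|T|_{L,x:W},\qquad|\delta x{=}V.T|_L=|T|_{L,x=V}.
\]
The context $|L|$ consists of the declarations of $L$ with their types unfolded. We omit the subscript when it is clear. \qed
\end{definition}

\begin{definition}[$I$-validity]\label{def:valid}
The terms that are \emph{valid} in an environment are generated as follows.
\begin{enumerate}
\item A sort is valid in every environment.
\item If $W$ is valid in $K$, then $x$ is valid in $K,x{:}W,K'$ and in $K,x{=}W,K'$.
\item If $W$ is valid in $L$ and $T$ is valid in $L,x{:}W$, then $\lambda x{:}W.T$ is valid in $L$. The same holds for $\delta x{=}W.T$ with $L,x{=}W$.
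\item If $U,T$ are valid in $L$ and $|L|\vdash|T|:|U|$, then $\cast UT$ is valid in $L$.
\item If $T,V$ are valid in $L$ and $|L|\vdash|T|\,|V|\ok$, then $T\,V$ is valid in $L$.
\end{enumerate}
The closure $\langle L,T\rangle$ is \emph{$I$-valid} when $T$ is valid in $L$. \qed
\end{definition}

Only the side conditions of the last two rules differ from the stratified validity of \cite{Gui14}. Theorem~\ref{th:valid}(5) compares the two notions. Clearly $I$-validity is monotone in $I$.

\subsection{Reducibility Candidates}\label{sub:cand}

We simulate extended reduction in an untyped calculus with choice and memory.

\begin{definition}[realizers]
\emph{Realizers} are given by $M,N,P::=x\mid\lambda x.M\mid M\,N\mid M\oplus N\mid[N]M$. Their reduction is the compatible closure of
\[
(\lambda x.M)\,N\to M[N/x],\qquad M\oplus N\to M,\qquad M\oplus N\to N,
\]
\[
[N]M\to M,\qquad([N]M)\,P\to[N](M\,P).
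\]
We write $\mathrm{SN}$ for the set of strongly normalizing realizers. \qed
\end{definition}

\begin{definition}[translation]\label{def:trans}
Let $c_0$ be a reserved variable and let $c_{d+1}=c_d\oplus c_d$. For a map $\sigma$ from variables to realizers, and with $x$ fresh in the last two lines, we set
\[
\begin{array}{ll}
\sem{\sort k}\sigma=c_{g(k)},&\sem x\sigma=\sigma(x),\\[2pt]
\sem{T\,V}\sigma=\sem T\sigma\ \sem V\sigma,&\sem{\cast UT}\sigma=\sem T\sigma\oplus\sem U\sigma,\\[2pt]
\sem{\delta x{=}V.T}\sigma=[A]\,\sem T(\sigma,x\mapsto A\oplus A)&\text{where }A=\sem V\sigma,\\[2pt]
\sem{\lambda x{:}W.T}\sigma=\lambda x.[A]\,\sem T(\sigma,x\mapsto A\oplus A)\quad&\text{where }A=x\oplus\sem W\sigma.
\end{array}
\]
The map $\sigma_L$ starts from the identity. For each entry of $L$ in turn, it is updated by $x\mapsto A\oplus A$ with the $A$ of the corresponding binder. \qed
\end{definition}

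The duplication $A\oplus A$ makes the expansion of a variable cost at least one step.

\begin{definition}[candidate]
A \emph{candidate} is a set $C\subseteq\mathrm{SN}$ such that, for all argument lists $\vec P$:
\begin{itemize}
\item[(C1)] $x\,\vec P\in C$ if all members of $\vec P$ are in $\mathrm{SN}$;
\item[(C2)] $(\lambda x.M)\,N\,\vec P\in C$ if $N\in\mathrm{SN}$ and $M[N/x]\,\vec P\in C$;
\item[(C3)] $(M\oplus N)\,\vec P\in C$ if $M\,\vec P\in C$ and $N\,\vec P\in C$;
\item[(C4)] $([N]M)\,\vec P\in C$ if $N\in\mathrm{SN}$ and $M\,\vec P\in C$.
\end{itemize}
We set $C\to D=\{M\mid M\,N\in D\text{ for all }N\in C\}$. \qed
\end{definition}

The set $\mathrm{SN}$ is a candidate. Let $\nu$ denote the length of a longest reduction. Conditions (C1) to (C3) follow by induction on the sum of $\nu$ over the displayed components. For (C4) use lexicographic induction on $\nu(N)+\nu(M\vec P)$ and the length of $\vec P$: an inner step lowers the first number, and a commutation keeps it and lowers the second. It is immediate that candidates are closed under $\to$ and under intersections of nonempty families. Hence there is a least candidate, which we call $\Ne$.

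\subsection{Arity Assignment}\label{sub:arity}

In this subsection $I$ is independent. Our arities are well-founded trees that branch over sets of arities. An arity $v$ has a candidate $R(v)$ of realizers. It also has a nonempty set $\El(v)$, which lists the possible arities of a variable whose type has arity $v$.

\begin{definition}[arities]
Arities are generated together with $R$ and $\El$.
\begin{enumerate}
\item Two symbols $\mathsf u$ and $\mathsf o$ are arities, with $R(\mathsf u)=R(\mathsf o)=\Ne$.
\item Each candidate $C$ is an arity, with $R(C)=C$.
\item If $w$ is an arity, each function $f$ from $\El(w)$ to arities is an arity, with
\[R(f)=\bigcap_{a\in\operatorname{dom}f}\bigl(R(a)\to R(f(a))\bigr).\]
\end{enumerate}
An arity is \emph{small} if it is a candidate, or a function all of whose values are small. For small $v$ we set $\El(v)=\{R(v)\}$. For the other arities we set
\[
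\El(\mathsf o)=\{\mathsf o,\mathsf u\},\qquad\El(\mathsf u)=\text{the set of all candidates},\qquad\El(f)=\prod_{a\in\operatorname{dom}f}\El(f(a)).
\]
The relation $v\sqsubseteq w$ is defined by recursion on $w$. If $w$ is $\mathsf u$ or $\mathsf o$, it means $v=w$. If $w$ is a candidate, it means that $v$ is small and $R(v)=w$. If $w$ is a function, it means that $v$ is a function with the same domain and $v(a)\sqsubseteq w(a)$ for all $a$. We write $t\lhd u$ if $t\sqsubseteq a$ for some $a\in\El(u)$. \qed
\end{definition}

Ordinary set theory suffices here. Smallness, $R$ and $\El$ can be defined by recursion on all trees of functions with nonempty domains over the given leaves, and the arities form a subclass of these trees. The arguments and values of a function have lower set-theoretic \emph{rank} than the function. The relation $\sqsubseteq$ models type inclusion: a function into candidates may be replaced by the single candidate that realizes it.

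\begin{definition}[kinds and families]
An index $k$ is \emph{low} if $h^n(k)\in I$ for some $n\ge1$, and \emph{high} otherwise. Notice that $h$ maps high indices to high indices, and that the members of $I$ are high by independence. We set $s_k=\Ne$ for low $k$, $s_k=\mathsf u$ for $k\in I$, and $s_k=\mathsf o$ otherwise.

A \emph{kind} is a typable term that reduces to some $\lambda\Delta.\sort k$ with $k$ high. A \emph{family} is a term that has a kind as a type. \qed
\end{definition}

\begin{definition}[arity assignment]
Let $T$ be typable in $\Gamma$, and let $\rho$ map the variables of $\Gamma$ to arities. The relation $\Gamma;\rho\vdash T\Downarrow t$ is generated by five rules, in which $\Gamma;\rho$ is left implicit.
\begin{itemize}
\item[(A1)] If $T:U$ and $U\Downarrow u$ with $u$ small, then $T\Downarrow R(u)$.
\end{itemize}
The other rules have one more premise, the \emph{guard} of $T$: either $T$ is a family, or $T:U$ and $U\Downarrow u$ for some $U$ and some $u$ that is not small.
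\begin{itemize}
\item[(A2)] If $T\reds\sort k$, then $T\Downarrow s_k$.
\item[(A3)] If $T\reds x$, then $T\Downarrow\rho(x)$.
\item[(A4)] If $T\reds N\,V$ with $N$ neutral, $N\Downarrow f$, $V\Downarrow v$ and $v\sqsubseteq a\in\operatorname{dom}f$, then $T\Downarrow f(a)$.
\item[(A5)] If $T\reds\lambda x{:}W.B$, $W\Downarrow w$, $\operatorname{dom}f=\El(w)$, and $\Gamma,x{:}W;\rho,x\mapsto a\vdash B\Downarrow f(a)$ for all $a\in\El(w)$, then $T\Downarrow f$.
\end{itemize}
Derivations are well-founded and may branch infinitely. We say that $\rho$ \emph{fits} $\Gamma$ if $\rho(x)\in\El(w)$ whenever $\Gamma=\Gamma_1,x{:}W,\Gamma_2$ and $W\Downarrow w$ in $\Gamma_1$ under the restriction of $\rho$. \qed
\end{definition}

By (A1), the arity of a proof is read off its type, and the proof is never evaluated. This is what keeps the construction well founded in the presence of impredicativity.

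\section{Propositions on $\LD$ with Universes}\label{sec:prop}

We treat type assignment (Section~\ref{sub:rtype}), validity (Section~\ref{sub:rvalid}), arity assignment (Section~\ref{sub:rarity}), candidates (Section~\ref{sub:rcand}), expressive power (Section~\ref{sub:rpower}) and very big trees (Section~\ref{sub:rtree}). The set $I$ is arbitrary unless we say otherwise.

\subsection{Results on Type Assignment}\label{sub:rtype}

\begin{theorem}[inclusion and type assignment]\label{th:basic}\hfil
\begin{enumerate}
\item (preorder) The relation $\preceq$ is a preorder, stable under substitution. If $U\preceq U'$, then $\lambda x{:}W.U\preceq\lambda x{:}W.U'$.
\item (inversion) If $\sort k\preceq X$, then $X\simeq\sort k$. If $\lambda x{:}W.U\preceq X$, then $X$ converts to a sort, or $X\reds\lambda x{:}W'.U'$ with $W\simeq W'$ and $U\preceq U'$.
\item (generation) If $\sort k:X$, then $X\simeq\sort{h(k)}$. If an abstraction or an application has type $X$, then (abs) or (app) gives it a type $X_0\preceq X$.
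\item (weakening and substitution) Judgments are preserved by inserting declarations of fresh variables. If $\Gamma\vdash V:W$ and $\Gamma,x{:}W,\Delta\vdash T:U$, then $\Gamma,\Delta[V/x]\vdash T[V/x]:U[V/x]$.
\item (correctness of types) If $\Gamma\vdash T:U$, then $\Gamma\vdash U\ok$.
\item (context conversion) Let $W\simeq W'$, and let $W'$ be typable in $\Gamma$ if $W$ is. Then every judgment in $\Gamma,x{:}W,\Delta$ holds in $\Gamma,x{:}W',\Delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
The reducts of $\lambda\Delta.\sort k$ arise by reducing the entries of $\Delta$. By confluence, two convertible terms of this form have the same sort, the same number of binders, and entries with common reducts. Clauses (1) and (2) follow. For Clause (3), remove the final instances of (incl) and use (1) and (2).

The other clauses are proved by induction on the derivation, and (4) is routine. In (5) consider (app). If $n\ge2$, the chain $U_2,\dots,U_n$ types $U_1\,V$. If $n=1$, then $U_1=\lambda x{:}W.U$ is typable by induction. By (3) it has a type $\lambda x{:}W.U'$, so a chain of length one types $U_1\,V$. In (6) the only case of interest is (var) for $x$. There we derive $x:W'$ and return to $W$ by weakening and (incl).
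\end{proof}

Subject reduction is less direct. To contract a redex we must know that the last term of the chain has the same domain as the abstraction. This needs subject reduction along the chain, and \cite{Gui14} resolves the circularity with the very big tree theorem. That route is closed to us, since our arities depend on subject reduction. We use auxiliary systems that allow an induction on degrees.

\begin{definition}[graded systems]
Choose $\gamma:\mathbb N\to\mathbb Z$ with $\gamma(h(k))=\gamma(k)-1$. To do so, fix $k_0$ in each connected component of the graph of $h$, and set $\gamma(k)=p-q$ when $h^p(k)=h^q(k_0)$. This is well defined since $h$ has no cycle.

Set $\deg\sort k=\gamma(k)$ and $\deg(\lambda x{:}W.T)=\deg(T\,V)=\deg T$. Set $\deg x=\deg W+1$ if $x$ is declared or bound with type $W$, and $\deg x=0$ otherwise. A redex $(\lambda x{:}W.T)\,V$ is \emph{graded} if $\deg V=\deg W+1$. Graded reduction, conversion and inclusion use only graded redexes.

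For $m\in\mathbb Z$, the system $\vdash_m$ is $\vdash$ with two restrictions. Rule (incl) uses graded inclusion, and every instance of (app) with $n\ge2$ satisfies $\deg U_n\ge m$. \qed
\end{definition}

Substituting for $x$ a term of the same degree changes no degree. Hence a graded step preserves the degrees of the term, of its variables and of the residuals of its subterms, and residuals of graded redexes are graded. The proof of confluence by parallel reduction \cite{Tak95} therefore applies to graded reduction.

An immediate induction shows that $\Gamma\vdash_m T:U$ implies $\deg T=\deg U+1$. Theorem~\ref{th:basic} holds for $\vdash_m$ with the same proof, reading all relations as graded and all substitutions as preserving degrees. Indeed the new chains built in Clause (5) either have length one or end at the same term as before.

\begin{theorem}[subject reduction and static types]\label{th:sr}\hfil
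\begin{enumerate}
\item (typable redexes) If $\Gamma\vdash(\lambda x{:}W_0.T_0)\,V:X$, then $\Gamma\vdash V:W_0$ and $\Gamma\vdash T_0[V/x]:X$.
\item (subject reduction) If $\Gamma\vdash T:U$ and $T\reds T'$, then $\Gamma\vdash T':U$.
\item (static type) No term in a chain converts to a sort. If $\Gamma\vdash T:U$, then $\st(T)\preceq U$.
\item (weak uniqueness of types) Two types of a term are convertible, or both reduce to terms of the form $\lambda\Delta.\sort k$ with $k\in I$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first prove (1) and (2) for $\vdash_m$. In the next three paragraphs $\simeq$ and $\preceq$ are graded.

We prove (1) by induction on $\max(\deg T_0-m,0)$. Generation gives a chain $U_1,\dots,U_n$ with $U_n=\lambda x{:}W.U$, $V:W$ and $U_1\,V\preceq X$. It also shows that $W_0$ is typable, and gives $\Gamma,x{:}W_0\vdash_m T_0:U_0$ with $\lambda x{:}W_0.U_0\preceq U_1$. We claim that each $U_i$ converts to a sort or to an abstraction with domain $W_0$, and that $U_{i+1}$ converts to a sort if $U_i$ does. For $U_1$ this is Theorem~\ref{th:basic}(2). Suppose that it holds for $U_i$ with $i<n$. Then $n\ge2$, so $m<\deg U_i<\deg T_0$. Ordinary weak head reduction takes $U_i$ to a sort or an abstraction $Y$. A weak head redex has the degree of the whole term, so the induction hypothesis applies to the first redex contracted. That redex is therefore graded, and its contractum has all its types. Applying (app) and (incl) again along the arguments shows that the step preserves the type $U_{i+1}$. It also preserves the degree, so the argument repeats. We get $Y\simeq U_i$ and $Y:U_{i+1}$. Theorem~\ref{th:basic}(2,3) now gives the claim for $U_{i+1}$.

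Since $U_n$ is an abstraction, no $U_i$ converts to a sort, and $W\simeq W_0$. So $V:W_0$ by (incl), and $\deg V=\deg W_0+1$. Moreover $U_1\simeq\lambda x{:}W_0.U'$ with $U_0\preceq U'$. Substitution gives $T_0[V/x]:U_0[V/x]$, and $U_0[V/x]\preceq U'[V/x]\simeq U_1\,V\preceq X$. As $X$ is typable, (incl) concludes.

For (2), we show by induction on $\Gamma\vdash_m T:U$ that every step $T\to T'$ is graded and preserves $U$. A step at the root is covered by (1). For a step in a domain, use the induction hypothesis, context conversion and (abs). For a step in an argument, use the induction hypothesis and (app). In both cases correctness of types and (incl) restore the original type. The remaining cases follow directly from the induction hypothesis.

Next, each judgment of $\vdash$ holds in $\vdash_m$ for all sufficiently small $m$. This is an induction on its derivation. In (app) we lower $m$ if necessary. In (incl) both $U$ and $U'$ are typable in $\vdash_m$, so all reductions from them are graded. By confluence $U\preceq U'$ is witnessed by such reductions, so it is a graded inclusion. Thus (1) and (2) hold for $\vdash$.

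For (3), if $U_i$ converts to a sort, so does $U_{i+1}$, by (2) and generation. But $U_n$ does not. We prove $\st(T)\preceq U$ by induction on the derivation. Only (app) needs an argument, when $\st(T)\reds\lambda\Delta.\lambda\Delta'.\sort k$ and $U_1\reds\lambda\Delta.\sort k$. Here $\Delta$ is not empty, so contracting the first binder against $V$ on both sides gives $\st(T)\,V\preceq U_1\,V$.

For (4), if $\st(T)$ reduces to some $\lambda\Delta.\sort k$ with $k\in I$, then every type of $T$ reduces to a term of that form by (3). Otherwise every type of $T$ converts to $\st(T)$.
\end{proof}

By correctness of types, subject reduction and (incl), the usual application rule is admissible:
\begin{equation}\label{eq:app}
\text{if }\Gamma\vdash T:\lambda x{:}W.U\text{ and }\Gamma\vdash V:W,\text{ then }\Gamma\vdash T\,V:U[V/x].
\end{equation}

\subsection{Results on Validity}\label{sub:rvalid}

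\begin{theorem}[validity]\label{th:valid}\hfil
\begin{enumerate}
\item (unfolding and reduction) We have $L\vdash T\Rightarrow|T|$. If $L\vdash T\Rightarrow T'$, then $|T|\reds|T'|$. A $\beta$-step between pure terms consists of two $\Rightarrow$-steps, the first of which changes the term.
\item (unfolding and typing) If $T$ is valid in $L$, then $|L|\vdash|T|\ok$. If $\Gamma\vdash T\ok$, then $T$ is valid in $\Gamma$.
\item (replacing an entry) A term valid in $K,E,K'$ is valid in $K,E',K'$ in these cases.
\begin{enumerate}
\item $E'$ is $E$ with its term $W$ replaced by $W'$, where $K\vdash W\Rightarrow W'$, and $W'$ is valid in $K$ if $W$ is.
\item $E$ is $x{:}W$ and $E'$ is $x{=}V$, where $V$ is valid in $K$ and $|K|\vdash|V|:|W|$.
\end{enumerate}
\item (preservation theorem) If $T$ is valid in $L$, $L\vdash T\Rightarrow T'$ and $L\Rightarrow L'$, then $T'$ is valid in $L'$.
\item (the system without universes) A closure is $\emptyset$-valid if and only if it has the stratified validity of \cite{Gui14} for some sort degree parameter.
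\end{enumerate}
\end{theorem}

\begin{proof}
In (1), the first assertion follows the recursion defining $|T|$. The second is an induction on the reduction, using $|T|_{L,x=V}=|T|_{L,x:W}[|V|/x]$. For the third, use ($\beta$), and then ($\zeta$) with ($\delta$) and ($\epsilon$) in its premise. Both parts of (2) are direct inductions.

Clause (3) is an induction on the derivation of validity, and only the side conditions need checking. In case (a) with a declaration, use subject reduction and context conversion. In case (a) with a definition, the unfoldings of the terms and of the later declarations are replaced by $\beta$-reducts, so use these two facts and (incl). In case (b) these unfoldings undergo the substitution $[|V|/x]$, and Theorem~\ref{th:basic}(4) applies. The same induction shows that validity is preserved by inserting fresh entries, and by deleting a definition whose variable occurs nowhere.

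For (4), first let $L'=L$ and use induction on the reduction. Cases (atom) and ($\epsilon$) are immediate. Cases ($\delta$) and ($\zeta$) use the insertion and deletion just mentioned. Case (flat) uses (1), subject reduction and (incl). Case (bind) uses (3a).

In case ($\beta$), the induction hypothesis says that $V',W'$ are valid in $L$ and that the new body $T'$ is valid in $L,x{:}W$. Theorem~\ref{th:sr}(1) gives $|V|:|W|$. Hence $|V'|:|W|$ and $|V'|:|W'|$. So $\cast{W'}{V'}$ is valid, and $T'$ is valid in $L,x{=}\cast{W'}{V'}$ by (3b).

In case ($\theta$), both $T'$ and $V'$ are valid in $L,x{=}W$. The unfolding of $T'\,V'$ in this environment is a reduct of the unfolding of the redex, so $T'\,V'$ is valid there. Now apply (3a).

To pass from $L$ to $L'$, replace the entries from the last to the first by (3a). Its hypothesis holds by the case already proved.

For (5), let $I=\emptyset$. By Theorem~\ref{th:sr}, types are unique up to conversion, and convertible typable terms have the same types. We show by induction on the derivation that a typable $T$ has type $\st(T)$. In (app) we may assume $n\ge2$, since a typable abstraction has as a type an abstraction with the same domain. The term $\st(T)$ is typable by induction, and it converts to $U_1$. So it can replace $U_1$ in the chain. The other cases are immediate.

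It follows that every chain for $T$ satisfies $U_i\simeq\st^i(T)$. For typable $T,U,V$ we obtain:
\begin{itemize}
\item $T:U$ if and only if $\st(T)\simeq U$;
\item $T\,V$ is typable if and only if $\st^n(T)\reds\lambda x{:}W.X$ and $\st(V)\simeq W$ for some $n\ge0$, $W$ and $X$.
\end{itemize}
In the second item the case $n=0$ implies the case $n=1$.

The side conditions of \cite[Section 2.6]{Gui14} are these right-hand sides, stated with $\Rightarrow$ and with the iterated static types of that article. They also bound the number of iterations by the degree of the term. By its defining rules, the $n$-th static type of a valid $T$ exists and unfolds to $\st^n(|T|)$. So by (1) the two sets of side conditions agree, apart from the bounds. A derivation involves finitely many bounds. They all hold for the parameter $k\mapsto\max(\gamma(k)+N,0)$ when $N$ is large enough.
\end{proof}

\subsection{Results on Arity Assignment}\label{sub:rarity}

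Throughout this subsection $I$ is independent.

\begin{theorem}[arities and families]\label{th:arity}\hfil
\begin{enumerate}
\item (coercion) The relation $\sqsubseteq$ is a preorder. If $v\sqsubseteq w$, then $R(v)=R(w)$, $\El(v)=\El(w)$, and $v$ is small if and only if $w$ is.
\item (a type realizes its elements) If $a\in\El(w)$, then $R(w)\subseteq R(a)$.
\item (separation) For given $v$ and $w$, at most one $a\in\El(w)$ satisfies $v\sqsubseteq a$.
\item (families) Every type of a family is a kind. Two convertible typable terms are both families, or else neither is a family and they have the same types, which are all convertible. Every kind is a family. Families are closed under weakening, typed substitution, and abstraction over a typable domain.
\end{enumerate}
\end{theorem}

\begin{proof}
Clauses (1) to (3) are inductions on $w$. Clause (1) is read off the definitions. For small $w$, Clauses (2) and (3) hold because $\El(w)=\{R(w)\}$. For $\mathsf u$ and $\mathsf o$, Clause (2) holds because $\Ne$ is the least candidate, and Clause (3) because $a=R(v)$ and $a=v$ respectively. For the remaining functions both clauses hold pointwise.

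In (4), the first assertion is Theorem~\ref{th:sr}(4), since members of $I$ are high. The second follows by applying the same result to a common reduct, and then (incl). A typable $\lambda\Delta.\sort k$ has type $\lambda\Delta.\sort{h(k)}$, which gives the third. The last holds because the listed operations take kinds to kinds.
\end{proof}

\begin{theorem}[coherence of arity assignment]\label{th:coh}\hfil
\begin{enumerate}
\item (contexts) The relation $\Downarrow$ is preserved by weakening, and by replacing a typable entry with a convertible typable one.
\item (kinds) An arity of a kind is not small. Hence (A1) never applies to a family.
\item (invariance) Let $T\simeq T'$ be typable. If $T\Downarrow t$, then $T'\Downarrow t$. If the guard of $T$ holds, so does that of $T'$.
\item (uniqueness) If $T\Downarrow t$ and $T\Downarrow t'$, then $t=t'$.
\end{enumerate}
\end{theorem}

\begin{proof}
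All clauses are inductions on the derivation of $T\Downarrow t$. Clause (1) follows from Theorem~\ref{th:basic}(4,6).

In (2), the types of a kind are kinds, so the induction hypothesis excludes (A1). Confluence excludes (A3) and (A4). Rule (A2) gives $\mathsf u$ or $\mathsf o$. In (A5) the body is a kind and $\El(w)$ is not empty, so $f$ is not small.

In (3), the guard and the premise of (A1) carry over to $T'$ by (2) and Theorem~\ref{th:arity}(4). In (A2) to (A5), confluence gives a reduct of $T'$ of the same form, whose components are reducts of the given components. They are typable by subject reduction. Apply the induction hypothesis to them, and use (1) for the body in (A5).

In (4), suppose that one of the two derivations ends with (A1). Then $T$ is not a family. So each derivation has a premise assigning an arity to a type of $T$, and the two types are convertible. By (3) and the induction hypothesis the two arities coincide. Hence both are small, both derivations end with (A1), and $t=t'$. Otherwise, by confluence, both end with the same rule on convertible components. By (1) and (3) we move the premises of the second derivation to the components of the first, and we apply the induction hypothesis. In (A4) the two choices of $a$ agree by Theorem~\ref{th:arity}(3).
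\end{proof}

From now on we use Theorem~\ref{th:arity}(1) and Theorem~\ref{th:coh} without mention.

\begin{theorem}[substitution and abstraction]\label{th:subst}\hfil
\begin{enumerate}
\item (substitution) Let $\Gamma\vdash V:W$ and $\Gamma;\rho\vdash V\Downarrow v$ with $v\sqsubseteq a$. If
$\Gamma,x{:}W,\Delta;\,\rho,x\mapsto a,\rho'\vdash T\Downarrow t$, then $\Gamma,\Delta[V/x];\,\rho,\rho'\vdash T[V/x]\Downarrow t'$ for some $t'\sqsubseteq t$.
\item (application of a function) Let $T\,V$ be typable, $T\Downarrow f$, $V\Downarrow v$ and $v\sqsubseteq a\in\operatorname{dom}f$. If $T$ reduces to an abstraction or the guard of $T\,V$ holds, then $T\,V\Downarrow b$ for some $b\sqsubseteq f(a)$.
\item (abstraction) Let $\Gamma;\rho\vdash W\Downarrow w$ and $\operatorname{dom}f=\El(w)$. If $\Gamma,x{:}W;\rho,x\mapsto a\vdash B\Downarrow f(a)$ for all $a\in\El(w)$, then $\lambda x{:}W.B\Downarrow v$ for some $v$ with $f\sqsubseteq v$.
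\end{enumerate}
\end{theorem}

\begin{proof}
For a fixed $a$, Clause (1) implies Clause (2). Since $f$ is a function, $T\Downarrow f$ comes from (A3), (A4) or (A5). In the first two cases $T$ reduces to a neutral $N$ with $N\Downarrow f$. Then the guard of $T\,V$ holds by hypothesis, and (A4) gives $T\,V\Downarrow f(a)$. In the third case $T\,V\reds(\lambda x{:}W.B)\,V$, so $V:W$ by Theorem~\ref{th:sr}(1,2). Clause (1) gives $B[V/x]\Downarrow b$ with $b\sqsubseteq f(a)$, and hence $T\,V\Downarrow b$.

We prove (1) by induction on the rank of $a$, with a side induction on the derivation. Write $X^*$ for $X[V/x]$. A premise $U\Downarrow u$ about a type of $T$ becomes $U^*\Downarrow u'$ with $u'\sqsubseteq u$, and families remain families. This settles (A1) and preserves the guard. Case (A2) is immediate, and so is (A3) for a variable other than $x$. If $T\reds x$, then $T^*\reds V$ and $T^*\Downarrow v$. In (A5) the new arity of the domain has the same set $\El$, and the side induction hypothesis applies to the body pointwise.

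In (A4) we have $T\reds N\,V_0$, $N\Downarrow f$, $V_0\Downarrow v_0$, $v_0\sqsubseteq a_0$ and $t=f(a_0)$. The side induction hypothesis gives $N^*\Downarrow f'$ and $V_0^*\Downarrow v_0'$ with $f'\sqsubseteq f$ and $v_0'\sqsubseteq a_0$. So $f'$ is a function with the same domain as $f$, and $f'(a_0)\sqsubseteq t$. If the head of $N$ is not $x$, rule (A4) concludes. Suppose that the head is $x$. A neutral term receives a function only from (A3) or (A4), so $f=a(a_1)\cdots(a_j)$ for some $j\ge0$. Thus $a_0$ has lower rank than $a$, and Clause (2) is available for $a_0$. We apply it to $N^*\,V_0^*$, whose guard holds because it is a reduct of $T^*$.

For (3), fix $a_0\in\El(w)$ and use induction on the derivation of $B\Downarrow f(a_0)$. If $B$ is a family, so is $\lambda x{:}W.B$, and (A5) gives $v=f$. Otherwise the derivation for each $a$ has a premise assigning an arity $f'(a)$ to a type of $B$. These types are convertible, so $U\Downarrow f'(a)$ for all $a$, where $U$ is the type used for $a_0$. By induction $\lambda x{:}W.U\Downarrow v'$ with $f'\sqsubseteq v'$, and this term is a type of $\lambda x{:}W.B$. If $v'$ is not small, the guard holds and (A5) gives $v=f$. If $v'$ is small, so is each $f'(a)$, and $f(a)=R(f'(a))$ by (A1). Then $f$ is small and $R(f)=R(v')$. Rule (A1) gives $v=R(v')$, and $f\sqsubseteq v$.
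\end{proof}

The next result carries an application along a chain. Fix $\Gamma$ and $\rho$, and assume
\begin{equation}\label{eq:arg}
V:W,\qquad W\Downarrow w,\qquad V\Downarrow v,\qquad v\sqsubseteq a\in\El(w).
\end{equation}
We say that $X$ \emph{accepts} $V$ if $X\Downarrow t$ and $X\,V\Downarrow b$ with $R(t)\subseteq R(a)\to R(b)$, and one of the following holds:
\begin{itemize}
\item $t$ and $b$ are small;
\item $t$ is a function that is not small, $a\in\operatorname{dom}t$, and $\El(b)=\El(t(a))$.
\end{itemize}
These conditions on $t$ and $b$ hold whenever $t$ is a function defined at $a$, and $b$ and $t(a)$ have a common upper bound for $\sqsubseteq$.

\begin{theorem}[application]\label{th:accept} Assume \eqref{eq:arg}.
\begin{enumerate}
\item (descending a chain) Let $X:Y$, $X\,V:Y\,V$, $X\Downarrow t$, $Y\Downarrow u$ and $t\lhd u$. If $Y$ accepts $V$ with $Y\,V\Downarrow c$, then $X$ accepts $V$ with $X\,V\Downarrow b$ and $b\lhd c$.
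\item (end of a chain) If $X=\lambda x{:}W.B$ has an arity, then $X$ accepts $V$.
\end{enumerate}
\end{theorem}

\begin{proof}
In (1), suppose first that $u$ is small. Then $c$ is small, and (A1) gives $t=R(u)$ and $b=R(c)$. The claims follow.

Otherwise $u$ is a function and $t\sqsubseteq e$ for some $e\in\El(u)$. So $t$ is a function with the same domain, and
\[t(a)\sqsubseteq e(a)\in\El(u(a))=\El(c).\]
If $c$ is small, then $e(a)=R(c)$, and (A1) gives $b=e(a)$. If $c$ is not small, the guard of $X\,V$ holds, and Theorem~\ref{th:subst}(2) gives $b\sqsubseteq t(a)$. In both cases $e(a)$ is an upper bound of $b$ and $t(a)$. So $X$ accepts $V$ and $b\lhd c$.

In (2), generation gives $X$ a type $Y=\lambda x{:}W.U$, and $X\,V:Y\,V$ by (app). We use induction on a derivation of $X'\Downarrow t$, where $X'$ is any typable term convertible to $X$. It ends with (A5) or (A1). In the first case $t$ is a function on $\El(w)$, and Theorem~\ref{th:subst}(2) concludes. In the second case the premise is $Y'\Downarrow u$ with $X':Y'$ and $t=R(u)\lhd u$. As $X'$ is not a family, $Y\simeq Y'$ by Theorem~\ref{th:arity}(4). So $Y$ accepts $V$ by induction, and (1) applies.
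\end{proof}

\begin{theorem}[typable terms have arities]\label{th:sound}
Let $\rho$ fit $\Gamma$.
\begin{enumerate}
\item (soundness) If $\Gamma\vdash T:U$, then $T\Downarrow t$ and $U\Downarrow u$ with $t\lhd u$.
\item (variables) If $x$ is typable, then $x\Downarrow\rho(x)$.
\item (applications) If $T\,V$ is typable, $T\Downarrow t$, $V\Downarrow v$ and $T\,V\Downarrow b$, then $R(t)\subseteq R(v)\to R(b)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove (1) by induction on the derivation, for all fitting $\rho$. Clauses (2) and (3) come out of the cases (var) and (app). Once $U\Downarrow u$ is known, either $u$ is small and (A1) proves (1), or the guard of $T$ holds.

\emph{Case} (sort). We have $\sort k\Downarrow s_k$ for every $k$. If $h(k)$ is high, then $\sort k$ is a family and (A2) applies. If $h(k)$ is low, use (A1) and induction on the number of iterations of $h$ that lead to $I$. It remains to see that $s_k\in\El(s_{h(k)})$. If $h(k)$ is low or belongs to $I$, then $k$ is low, and $s_k=\Ne$ lies both in $\El(\Ne)$ and in $\El(\mathsf u)$. Otherwise $k$ is high, and $s_k\in\{\mathsf o,\mathsf u\}=\El(\mathsf o)$.

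\emph{Case} (var). The induction hypothesis in the shorter context gives $W\Downarrow w$, so $\rho(x)\in\El(w)$. If $w$ is small, then $\rho(x)=R(w)$ and (A1) gives $x\Downarrow\rho(x)$. Otherwise (A3) gives it.

\emph{Case} (abs). We have $W\Downarrow w$. For each $a\in\El(w)$, the map $\rho,x\mapsto a$ fits $\Gamma,x{:}W$. So the bodies have arities $f(a)\lhd f'(a)$. Theorem~\ref{th:subst}(3) gives $\lambda x{:}W.U\Downarrow u$ with $f'\sqsubseteq u$. We may assume that $u$ is not small. Then (A5) gives $\lambda x{:}W.T\Downarrow f$. Choosing $e(a)\in\El(f'(a))$ with $f(a)\sqsubseteq e(a)$, we get $f\sqsubseteq e\in\El(f')=\El(u)$.

\emph{Case} (app). Put $U_0=T$. The induction hypothesis gives \eqref{eq:arg}, and arities $U_i\Downarrow u_i$ with $u_i\lhd u_{i+1}$. For $0\le i<n$ we have $U_i\,V:U_{i+1}\,V$ by (app). The term $U_n$ accepts $V$ by Theorem~\ref{th:accept}(2). Applying Theorem~\ref{th:accept}(1) for $i=n-1,\dots,0$ proves (1) and shows that $T$ accepts $V$. This gives (3), since $R(v)=R(a)$.

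\emph{Case} (incl). We have $T\Downarrow t$, $U\Downarrow u$, $U'\Downarrow u'$ and $t\lhd u$. If $U\simeq U'$, then $u=u'$. Otherwise $u$ and $u'$ are the arities of kinds $\lambda\Delta.\lambda\Delta'.\sort k$ and $\lambda\Delta.\sort k$ with $k\in I$. They are computed by (A5) at each binder and by (A2) at the end, which gives $\mathsf u$. In particular every member of $\El(u)$ is small. We show by induction on the length of $\Delta$ that each $e\in\El(u)$ satisfies $e\lhd u'$. If $\Delta$ is empty, then $u'=\mathsf u$ and $e\sqsubseteq R(e)\in\El(\mathsf u)$. Otherwise $u$ and $u'$ are functions on the same set, and the induction hypothesis applies pointwise. Hence $t\lhd u'$.
\end{proof}

\subsection{Results on Reducibility Candidates}\label{sub:rcand}

Suppose that $I$ is independent, $T$ is valid in $L$, and $\rho$ fits $|L|$. By Theorems~\ref{th:valid}(2), \ref{th:coh}(4) and~\ref{th:sound}(1), the term $|T|$ has a unique arity $t$. We write $R_\rho(T)$ for $R(t)$.

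\begin{theorem}[simulation and reducibility]\label{th:red}\hfil
\begin{enumerate}
\item (simulation) If $L\vdash T\Rightarrow_g T'$, then $\sem T\sigma_L$ reduces to $\sem{T'}\sigma_L$, in at least one step if $T\ne T'$.
\item (reducibility, general form) Let $I$ be independent, let $\rho$ fit $|L|$, and let $\sigma(y)\in R_\rho(y)$ for every variable $y$ valid in $L$. If $T$ is valid in $L$, then $\sem T\sigma\in R_\rho(T)$.
\item (reducibility) If $I$ is independent and $T$ is valid in $L$, then $\sem T\sigma_L\in\mathrm{SN}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Three facts follow by induction on $T$. The realizer $\sem T\sigma$ depends only on the values of $\sigma$ at the free variables of $T$. Substituting in it amounts to substituting in these values. Reducing these values reduces it, in zero or more steps.

Clause (1) is an induction on the reduction. Cases (atom) and (flat) are immediate. In (bind), first reduce the translated body by the induction hypothesis. Then reduce all copies of $A$, including the one in $[A]$. The body and $A$ both occur, so a change in either component costs a step.

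Every other rule costs at least one step. Rule ($s$) is $c_{d+1}\to c_d$. Rules ($\delta$), ($l$), ($\epsilon$) and ($e$) resolve one or two choices and continue by the induction hypothesis. Rules ($\zeta$), ($\theta$) and ($\beta$) first reduce their components as above, and then make one step at the root. For ($\zeta$) it is $[A]M\to M$, and for ($\theta$) it is $([A]M)\,P\to[A](M\,P)$. For ($\beta$) it is the $\beta$-step, which turns $x\oplus\sem{W'}\sigma_L$ into $\sem{V'}\sigma_L\oplus\sem{W'}\sigma_L=\sem{\cast{W'}{V'}}\sigma_L$.

Clause (2) is an induction on the term. Variables are covered by the hypothesis. Each $c_d$ lies in every candidate by (C1) and (C3). Applications are covered by Theorem~\ref{th:sound}(3).

For $\cast UT$ we have $|T|:|U|$, so $R_\rho(U)\subseteq R_\rho(T)$ by Theorems~\ref{th:sound}(1) and~\ref{th:arity}(2). Both branches of the choice therefore lie in $R_\rho(T)$, and (C3) applies.

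For $\delta x{=}V.T$, the realizer $A=\sem V\sigma$ lies in $R_\rho(V)$, and so does $A\oplus A$. This candidate is $R_\rho(x)$ in $L,x{=}V$. Apply the induction hypothesis to $T$, and then (C4).

For $\lambda x{:}W.T$, let $|W|\Downarrow w$. For $a\in\El(w)$, let $f(a)$ be the arity of $|T|$ under $\rho,x\mapsto a$. By Theorem~\ref{th:subst}(3) the required candidate is $R(f)$. So take $a\in\El(w)$ and $N\in R(a)$. By induction and Theorem~\ref{th:arity}(2),
\[\sem W\sigma\in R(w)\subseteq R(a).\]
Hence $A=N\oplus\sem W\sigma$ and $A\oplus A$ lie in $R(a)$, which is the candidate of $x$ by Theorem~\ref{th:sound}(2). The induction hypothesis and (C4) give $[A]\,\sem T(\sigma,x\mapsto A\oplus A)\in R(f(a))$. This realizer is the contractum of $(\sem{\lambda x{:}W.T}\sigma)\,N$, so (C2) concludes.

For (3), we build $\rho$ by induction on $L$ so that $\rho$ and $\sigma_L$ satisfy the hypotheses of (2). Consider an entry for $x$ after the prefix $K$. If it is $x{=}V$, keep $\rho$. If it is $x{:}W$, choose $\rho(x)\in\El(w)$ when $|W|\Downarrow w$, and choose $\rho(x)$ arbitrarily when $|W|$ has no arity. If $x$ is valid, the term of its entry is valid in $K$, and (2) applies to that term. For a definition, (C3) gives $\sigma_L(x)\in R_\rho(x)$. For a declaration, argue as in the abstraction case with $N=x$, using (C1). Finally (2) gives $\sem T\sigma_L\in R_\rho(T)\subseteq\mathrm{SN}$.
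\end{proof}

\subsection{Results on Expressive Power}\label{sub:rpower}

We take the Calculus of Constructions and $\lambda U^-$ as the pure type systems of \cite{Bar92}. The first has the axiom $*:\Box$ and the four rules $(s_1,s_2)$ over $\{*,\Box\}$. The second has the axioms $*:\Box$ and $\Box:\triangle$, and the rules $(*,*)$, $(\Box,*)$, $(\Box,\Box)$ and $(\triangle,\Box)$. Below $\Box$, the terms of $\lambda U^-$ fall into three layers:
\[
\begin{array}{rcl}
\kappa&::=&*\mid X\mid\kappa\to\kappa\mid\forall X.\kappa\\
A&::=&\alpha\mid\lambda\alpha{:}\kappa.A\mid A\,A\mid\Lambda X.A\mid A\,\kappa\mid A\supset A\mid\forall\alpha{:}\kappa.A\\
M&::=&p\mid\lambda p{:}A.M\mid M\,M\mid\lambda\alpha{:}\kappa.M\mid M\,A
\end{array}
\]
We use the theorem of \cite{Hur95} that $\lambda U^-$ has a closed term of type $\forall\alpha{:}{*}.\alpha$ with no $\beta$-normal form.

\begin{theorem}[expressive power]\label{th:power}\hfil
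\begin{enumerate}
\item (one universe) Let $k\in I$. Replacing $*$ by $\sort k$, $\Box$ by $\sort{h(k)}$ and $\Pi$ by $\lambda$ takes every typed term of the Calculus of Constructions, with its context, to an $I$-valid closure.
\item (two related universes) If $I$ is not independent, some closed typable pure term has an infinite $\beta$-reduction.
\end{enumerate}
\end{theorem}

\begin{proof}
In (1), write $M^\circ$ for the image of $M$. By induction on $\Gamma\vdash M:A$, the term $M^\circ$ is typable in $\Gamma^\circ$, and it has type $A^\circ$ unless $A=\Box$. A product of sort $\Box$ needs only (abs). A product of sort $*$ needs (abs) and the inclusion $\lambda x{:}W.\sort k\preceq\sort k$. Application is \eqref{eq:app}, and conversion is (incl). The remaining rules have direct counterparts. Now apply Theorem~\ref{th:valid}(2).

In (2), let $k$ and $h^n(k)$ belong to $I$, with $n\ge1$. Put $S_j=\sort{h^j(k)}$. The sorts between $S_0$ and $S_n$ need not be universes. We bridge the gap by passing each $\kappa$ together with its iterated types. To a variable $X$ we associate the context
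\[\Xi_X=X_{n-1}{:}S_n,\ X_{n-2}{:}X_{n-1},\ \dots,\ X_0{:}X_1 ,\]
which is just $X_0{:}S_1$ when $n=1$. For $0\le j<n$, and with $y$ fresh, we set
\[
*^j=S_j,\qquad X^j=X_j,\qquad(\kappa_1\to\kappa_2)^j=\lambda y{:}\kappa_1^0.\kappa_2^j,\qquad(\forall X.\kappa)^j=\lambda\Xi_X.\kappa^j .
\]
We also set $\kappa^n=S_n$. By induction on $\kappa$, we have $\kappa^j:\kappa^{j+1}$ for all $j<n$, in any context containing $\Xi_X$ for the free variables $X$ of $\kappa$. The two compound cases use (abs). When $j=n-1$ they also use inclusion at $S_n$.

On the other two layers we set
\[
(\Lambda X.A)^\circ=\lambda\Xi_X.A^\circ,\qquad(A\,\kappa)^\circ=A^\circ\,\kappa^{n-1}\cdots\kappa^0,
\]
\[
(A_1\supset A_2)^\circ=\lambda y{:}A_1^\circ.A_2^\circ,\qquad(\forall\alpha{:}\kappa.A)^\circ=\lambda\alpha{:}\kappa^0.A^\circ .
\]
The remaining constructs and the contexts are translated homomorphically, with $\kappa^0$ for a domain $\kappa$ and $\Xi_X$ for a declaration of $X$. The translation commutes with substitution, where $[\kappa/X]$ becomes the substitution of $\kappa^j$ for $X_j$ for all $j<n$. So each $\beta$-step becomes one or $n$ steps.

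By induction on derivations, $A:\kappa$ implies $A^\circ:\kappa^0$, and $M:A$ implies $M^\circ:A^\circ$. Abstractions use (abs), and applications use \eqref{eq:app}. For $A\,\kappa$ we use \eqref{eq:app} $n$ times, with the judgments $\kappa^j:\kappa^{j+1}$. The formation of $\supset$ and of $\forall\alpha$ uses (abs) and inclusion at $S_0$. Conversion uses (incl). The image of the term of \cite{Hur95} is thus closed and typable, and it has an infinite reduction.
\end{proof}

\subsection{Results on Very Big Trees}\label{sub:rtree}

\begin{theorem}[very big tree theorem with universes]\label{th:main}
Let $h$ satisfy $k<h(k)$ for all $k$, let $g$ be a sort degree parameter, and let $I\subseteq\mathbb N$. The following are equivalent.
\begin{enumerate}
\item The set $I$ is independent.
\item Every $I$-valid closure is strongly $qrst$-normalizing.
\item Every closed typable pure term is strongly $\beta$-normalizing.
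\end{enumerate}
\end{theorem}

\begin{proof}
Assume (1), and let $T$ be valid in $L$. By Theorem~\ref{th:red}(1), an infinite sequence of proper $\Rightarrow_g$-steps from $T$ in $L$ would give an infinite reduction from $\sem T\sigma_L$. Theorem~\ref{th:red}(3) excludes this, so (G) gives (2).

Assume (2). A closed typable pure term is valid by Theorem~\ref{th:valid}(2). By Theorem~\ref{th:valid}(1), an infinite $\beta$-reduction from it would give infinitely many proper $qrst$-steps. This proves (3).

Finally, (3) implies (1) by Theorem~\ref{th:power}(2).
\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}

We added type inclusion to $\LD$ at an arbitrary set of sorts. Ordinary reduction preserves validity in all the resulting systems (Theorem~\ref{th:valid}), and the very big tree theorem holds exactly for the independent sets (Theorem~\ref{th:main}). Within this family, type steps and subterm steps never create divergence on their own: a system that is strongly normalizing for $\beta$ is strongly normalizing for $qrst$-reduction.

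The theorem of \cite{Gui14} also covers invalid closures that have an atomic arity. Our translation covers them too. Interpret the base arity by $\mathrm{SN}$ and the arrow by $\to$. The induction of Theorem~\ref{th:red}(2) then applies, because a variable has the arity of its declared type and an annotated term has the arity of its annotation.

One property from \cite{Gui14} fails as soon as there is a universe: the static type of a valid term need not be valid. Take $B$ from \eqref{eq:self} and declare $f{:}B$. The term $f\,B\,f\,B$ is valid, and its static type is $B\,B\,f\,B$. Since $\st(B\,B\,f)\reds\sort k$, every type of $B\,B\,f$ converts to a sort, so this term cannot be applied (Theorem~\ref{th:sr}(3)). Correctness of types (Theorem~\ref{th:basic}(5)) takes the place of this property. Theorem~\ref{th:main} still covers all paths through such invalid terms.

Several questions remain. Our inclusion puts no size restriction on domains, and we have not treated a predicative inclusion at the sorts above an impredicative universe. Nor have we treated $\eta$-conversion, or the functions $h$ with cycles allowed in \cite{Gui22}, for which our induction on degrees is not available. Finally, unlike the results of \cite{Gui14,Gui22}, the proofs given here have not been checked by machine.

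\end{document}
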